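# A chi-square criterion for the validity of plug-in cross-validation in Bayesian hierarchical regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for plug-in cross-validation to be accurate in Bayesian hierarchical linear regression. The AXE method of Zhang, Daniels, Li and Bao fixes the variance parameters at their full-data posterior means, so each held-out fold influences its own prediction. We show that one number decides whether this matters. Let $\hat K$ be the posterior mean of the marginal covariance of the $N$ responses, and let $\chi=Y'\hat K^{-1}Y/N$. The predictive means and variances of AXE agree asymptotically with those of exact cross-validation, on all but a vanishing fraction of folds, if and only if $\chi\to1$. The prior on the covariance needs only a lower bound and a second moment, and it may have any number of parameters. Computing $\chi$ takes one ridge regression and no refitting. For priors with bounded range, the expected deficit $1-E\chi$ is equivalent to the normalized posterior variance of the whole covariance matrix. For rotation-invariant priors, including the inverse Wishart, every AXE residual is asymptotically $\chi$ times the exact one.

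## 1 Introduction

Bayesian hierarchical regression models (BHRMs) describe dependence through a random-effect covariance matrix $\Sigma$, and they are usually fitted by Markov chain Monte Carlo. Cross-validation (CV) multiplies the cost of the fit by the number of folds. That number is large under leave-one-cluster-out CV (LCO-CV), the natural design for dependent data.

Zhang et al. (2020) avoid refitting with a method called AXE. They replace the variance parameters by their full-data posterior means and recompute only the regression coefficients in each fold. AXE was accurate in their examples, and they leave both the form of $\Sigma$ and its prior unrestricted. However, a flexible prior lets the posterior mean of $\Sigma$ retain the held-out responses. Their safeguard, AXE+, runs manual cross-validation (MCV) on a sample of folds. We ask whether the plug-in estimate itself reveals when it can be trusted.

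It does, through the chi-square statistic of the data under the plug-in covariance. Our results include (1) an equivalence between the validity of AXE and the convergence of this statistic to one, (2) a bound on the error of AXE over the data sets that pass the check, (3) a dimension-free comparison between the statistic and the posterior variance of the covariance matrix, and (4) explicit answers for rotation-invariant priors and for local shrinkage priors. We assume no parametric form, smoothness or identifiability.

Section 2 introduces the criterion and describes its asymptotic and finite-sample behavior. Section 3 compares it with existing checks for approximate CV. Section 4 applies it to two families of priors, and Section 5 discusses its limitations.

## 2 A chi-square criterion for AXE

Section 2.1 defines the statistic and Section 2.2 states our conditions. Section 2.3 gives the main theorem. Section 2.4 gives sharper bounds for priors with bounded range.

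The response is $Y\in\mathbb R^N$. The folds $s_1,\dots,s_J$ partition its indices, and fold $j$ has size $n_j$, test data $Y_{s_j}$ and training data $Y_{-s_j}$. We write $A'$ for the transpose, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. For an event $\mathcal E$, $E(\xi;\mathcal E)$ means $E(\xi1_{\mathcal E})$. As in Zhang et al. (2020), probabilities refer to the joint law of the parameters and the data.

### 2.1 AXE for linear mixed models

Let $X=[X_1\ X_2]$ be the design matrix for the fixed and random effects, and let

$$Y\mid\beta,\phi\sim N(X\beta,\phi^2I),\qquad \beta\mid\Sigma\sim N\big(0,\operatorname{diag}(C,\Sigma)\big).$$

The matrix $C$ is fixed and $(\Sigma,\phi)$ has a proper prior. Integrating out $\beta$ gives

$$Y\mid K\sim N(0,K),\qquad K=X_1CX_1'+X_2\Sigma X_2'+\phi^2I .$$

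Put $\hat\Sigma=E(\Sigma\mid Y)$, $\hat\phi^2=E(\phi^2\mid Y)$ and $\hat K=E(K\mid Y)$. The AXE estimate $\hat Y_j^{\rm AXE}$ is the conditional mean of $Y_{s_j}$ given $Y_{-s_j}$ under $N(0,\hat K)$. Let $S_j^{\rm AXE}$ be the corresponding conditional covariance. Their targets are

$$\hat Y_j^{\rm MCV}=E(Y_{s_j}\mid Y_{-s_j}),\qquad S_j^{\rm MCV}=\operatorname{Cov}(Y_{s_j}\mid Y_{-s_j}).$$

Our statistic is

$$\chi=\frac{Y'\hat K^{-1}Y}{N}=\frac1N\min_\beta\Big\{\hat\phi^{-2}|Y-X\beta|^2+\beta'\operatorname{diag}(C,\hat\Sigma)^{-1}\beta\Big\}.$$

It uses the same inputs as AXE and costs about as much as one AXE fold.

### 2.2 Conditions on the prior and the folds

Fix a nonrandom positive definite matrix $K_0$ and put $M=K_0^{-1/2}KK_0^{-1/2}$. Let $D_j$ be the diagonal block of $K_0^{-1}$ for fold $j$, and let $D=\operatorname{diag}(D_1,\dots,D_J)$. We assume the following.

- **(A1)** $K\succeq K_0$ almost surely, and $E\operatorname{tr}M^2\le\kappa N$.
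- **(A2)** $n_j\le n$ for every $j$.
- **(A3)** The eigenvalues of $D^{-1/2}K_0^{-1}D^{-1/2}$ are at most $\lambda$, and at most $k$ of them are below $1/\lambda$.

Throughout, $c$ denotes a positive constant depending only on $\kappa$, $n$ and $\lambda$, which may change from line to line. Limits are taken along sequences of models with $N\to\infty$ and with these three numbers fixed.

The natural choice is $K_0=X_1CX_1'+\phi_0^2I$, where $\phi_0>0$ is a lower bound for $\phi$. Then (A1) holds if $E\phi^4$ and $E\|X_2\Sigma X_2'\|_F^2/N$ are bounded. Suppose also that the diagonal blocks of the hat matrix $H$ of $X_1$ have norm at most $h<1$. Since $I-H\preceq\phi_0^2K_0^{-1}\preceq I$, (A3) then holds with $\lambda=1/(1-h)$ and $k=\operatorname{rank}X_1$.

We measure the error in fold $j$ by the standardized differences in predictive mean and predictive precision,

$$\delta_j=\big|D_j^{1/2}(\hat Y_j^{\rm AXE}-\hat Y_j^{\rm MCV})\big|+\big\|D_j^{-1/2}\{(S_j^{\rm AXE})^{-1}-(S_j^{\rm MCV})^{-1}\}D_j^{-1/2}\big\| .$$

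The overall error is

$$\mathcal D=\frac1J\sum_{j=1}^J\min(1,\delta_j^2).$$

Thus $\mathcal D\to0$ means that AXE matches MCV on all but a vanishing fraction of folds.

### 2.3 Asymptotic behavior under LCO-CV

**Theorem 2.1.** *Assume (A1)–(A3).*

*(a) Let $\eta\ge0$ and suppose that $\gamma=\eta+(2/N)^{1/2}\le1$. Then*

$$E(\mathcal D;\ \chi\ge1-\eta)\le\frac{c}{\log\log(16/\gamma)} .$$

*(b) We have*

$$0\le1-E\chi\le c\big\{(E\mathcal D)^{1/4}+(k/N)^{1/4}\big\}.$$

*(c) If $k=o(N)$, then $\mathcal D\to0$ in probability if and only if $\chi\to1$ in probability.*

The proof is in Appendix A.

*Remark 1.* Part (a) justifies using $\chi$ on an observed data set. AXE may succeed on some data sets and fail on others under the same prior. Even then, it is unlikely that the check passes and AXE fails. The bound is uniform over all priors satisfying (A1).

*Remark 2.* The criterion relies on plugging in the posterior mean. If $\hat K$ were a maximum likelihood estimate over a family closed under rescaling, $\chi$ would equal one identically. If $\hat K$ were a posterior draw, $N\chi$ would have a $\chi^2_N$ distribution under every prior.

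*Remark 3.* The second moment in (A1) cannot be dropped. Let $n_j=1$, and let $K$ have $2\times2$ diagonal blocks $I+\sigma^2(1,\pm1)'(1,\pm1)$ with independent fair signs. By symmetry, MCV predicts zero. The posterior log odds of the first sign are $2\sigma^2Y_1Y_2/(1+2\sigma^2)$. As $\sigma\to\infty$, the wrong sign therefore has posterior probability $o_P(\sigma^{-2})$, and each block of $\hat K-K$ tends to zero in probability. Fatou's lemma gives $E\chi\to1$, although the AXE predictions have order $\sigma$.

*Remark 4.* Zhang et al. (2020) plug in $\{E(\phi\mid Y)\}^2$ where we use $E(\phi^2\mid Y)$. The two agree when $\phi$ is known. With the natural $K_0$, if $\chi\to1$ and $\operatorname{Var}(\phi\mid Y)\to0$ in probability, then $\mathcal D\to0$ for their version too. See Appendix A.4.

Zhang et al. (2020) assess an approximation by the log ratios

$$\mathrm{LRR}_j=\log\frac{|Y_{s_j}-\hat Y_j^{\rm AXE}|^2}{|Y_{s_j}-\hat Y_j^{\rm MCV}|^2}.$$

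The criterion controls these as well.

**Corollary 2.2.** *Assume (A1)–(A3) and $\chi\to1$ in probability. For every $x>0$, the proportion of folds with $|\mathrm{LRR}_j|\le x$ tends to one in probability.*

The proof is in Appendix A.

### 2.4 Finite sample bounds

Let $\hat M=E(M\mid Y)$ and define

$$G=E(Y'K^{-1}Y\mid Y)-N\chi,\qquad W=E\big(\|M-\hat M\|_F^2\mid Y\big).$$

The gap $G$ is nonnegative and has mean $N(1-E\chi)$. It involves a single quadratic form, whereas $W$ is the total posterior variance of all $N^2$ entries of $M$. For priors with bounded range, the two are equivalent.

**Theorem 2.3.** *Suppose that $K_0\preceq K\preceq\kappa K_0$ almost surely.*

*(a) With $c$ depending only on $\kappa$,*

$$c^{-1}EW\le N(1-E\chi)\le c\,EW .$$

*For every $t\ge0$, with probability at least $1-2e^{-t}$,*

$$W\le c(G+t)\qquad\text{and}\qquad G\le c(W+t).$$

*(b) Assume also (A2) and (A3). There is $\alpha=\alpha(\kappa,n,\lambda)>0$ such that*

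$$E\Big(\frac1J\sum_j\delta_j^2\Big)\le c(1-E\chi)^\alpha,$$

*and the bound in Theorem 2.1(a) can be replaced by $c\gamma^\alpha$.*

The proof is in Appendix A.

*Remark 5.* The posterior mean minimizes squared Frobenius risk. Under the conditions of part (b), with $k=o(N)$, it follows that $\mathcal D\to0$ exactly when some estimator of $M$ has Bayes risk $o(N)$.

*Remark 6.* Write $Z=K_0^{-1/2}Y$ and $\Gamma=E(M^{-1}\mid Y)-\hat M^{-1}$. Then $G=Z'\Gamma Z$, and $W$ is comparable to $\operatorname{tr}\Gamma$. If $\Gamma$ were independent of $Z$, comparing the two would be the usual argument for randomized trace estimation (Hutchinson, 1989). Here $\Gamma$ is a function of $Z$, so it could in principle be small along $Z$ and large elsewhere. The main step in both theorems shows that a posterior distribution rarely behaves this way.

## 3 Existing checks for approximate CV

Conditioning on estimated variances in hierarchical models was analyzed by Kass and Steffey (1989). With the covariance fixed, CV residuals have a closed form (Dubrule, 1983; Sundararajan and Keerthi, 2001). Vehtari et al. (2016, Section 3.2) note that fixing the hyperparameters may be adequate when their posterior is narrow and changes little on deletion. Theorems 2.1 and 2.3 say which notion of narrowness is needed, and they show that stability under deletion need not be assumed separately.

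The closest theoretical result is the error bound $O_P(n_j/N)$ stated by Zhang et al. (2020). We do not use it, and Section 4.1 shows that it requires some restriction on the prior for $\Sigma$. Table 1 lists the available diagnostics. We know of no earlier diagnostic that has been proved necessary and sufficient for general covariance priors.

*Table 1. Diagnostics for approximate CV.*

| Diagnostic | Computed from | What it assesses |
|---|---|---|
| AXE+ (Zhang et al., 2020) | Refits of selected folds | AXE error on those folds |
| Pareto $\hat k$ (Vehtari et al., 2024) | Importance weights for each fold | Reliability of the reweighting |
| Base leverage (Bindoff, 2026) | Scores and Fisher information | First-order influence on hyperparameters |
| Self-diagnostics (Vehtari and Bockting, 2026) | Posterior draws and fold likelihoods | Monte Carlo error of the total score |
| $\chi$ | $\hat\Sigma$, $\hat\phi^2$ and the data | AXE error averaged over all folds |

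Several ingredients come from earlier work. The gap $G$ is the quadratic part of the effective number of parameters of Spiegelhalter et al. (2002), computed with $K$ as the parameter. The reweighting in Appendix A.3 is that of Gelfand et al. (1992). Treating the true parameter as a posterior draw is known in statistical physics as the Nishimori identity. Our changes of measure adapt lower bounds on the marginal likelihood from posterior contraction theory (Haussler and Opper, 1997; Ghosal et al., 2000; T. Zhang, 2006).

## 4 Results for two families of priors

### 4.1 Rotation-invariant priors

When the prior favors no direction relative to $K_0$, the statistic gives the size of the error exactly.

**Theorem 4.1.** *Assume (A1) and (A2), and suppose that $OMO'$ has the same law as $M$ for every orthogonal $O$. There are scalars $\omega_j$ such that*

$$Y_{s_j}-\hat Y_j^{\rm AXE}=\omega_j\,(Y_{s_j}-\hat Y_j^{\rm MCV}),\qquad \max_j|\omega_j/\chi-1|\to0\ \text{ in probability}.$$

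*Let $m$ and $v$ be the mean and variance of the eigenvalues of $M$. If also $E\operatorname{tr}M^4=O(N)$, then*

$$\chi=\frac{m^2}{m^2+E(v\mid Y)}+o_P(1).$$

The proof is in Appendix A. For these priors, dividing the AXE root mean square error by $\chi$ corrects it asymptotically. The ratio $m^2/(m^2+v)$ is the sphericity index of Box (1954).

For example, take $X=I$, no fixed effects, $n_j=1$ and $K_0=I$. Let $\Sigma$ be inverse Wishart with $2N$ degrees of freedom and mean $I$. Independently, let $\phi$ have any fixed prior on $[1,2]$. Each fixed moment of $\|\Sigma\|$ stays bounded as $N\to\infty$ (Halko et al., 2011, Proposition 10.4). The Marchenko–Pastur law then gives $m\to1+\phi^2$ and $v\to1$ in mean. Hence, uniformly in $j$,

$$\hat Y_j^{\rm MCV}=0,\qquad \hat Y_j^{\rm AXE}=\Big\{\frac1{(1+\phi^2)^2+1}+o_P(1)\Big\}Y_j .$$

At $\phi=1$, AXE reports four fifths of the true root mean square error.

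Since $|Y|^2/N$ estimates $1+\phi^2$, we have $\operatorname{Var}(\phi\mid Y)\to0$. The alternative plug-in of Remark 4 shifts the eigenvalues of $\hat K$ by this amount, so it gives the same limit. The error of AXE therefore need not vanish under proper prior densities, even though $n_j/N\to0$.

### 4.2 Local shrinkage priors

Many priors for variable selection give each coefficient its own variance. For these there is a sharp threshold.

**Corollary 4.2.** *Assume (A2), no fixed effects, $\phi=1$ and $K_0=I$. Let $X$ have $P$ columns of unit length, with $\|X\|$ bounded. Let $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_P^2)$, where the $\sigma_i^2$ are independent draws from a fixed nondegenerate law with $E\sigma_i^4<\infty$. Then $\mathcal D\to0$ in probability if and only if $P/N\to0$.*

The proof is in Appendix A. The corollary covers the Bayesian lasso and two-component normal spike-and-slab priors, with fixed hyperparameters.

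The case $X=I$ shows why $\delta_j$ includes the predictive precision. There both methods predict zero, yet $\chi$ does not tend to one. The condition $\chi\to1$ is thus sufficient for accurate means, but it is necessary only for the means and variances together.

## 5 Discussion

The posterior mean covariance contains enough information to check the cross-validation built from it. A value of $\chi$ near one indicates that AXE agrees with MCV on most folds. A persistent deficit implies an error in its predictive means or variances. We suggest reporting $\chi$ with any AXE estimate, and refitting when it is appreciably below one.

The results assume a Gaussian response, folds of bounded size and data drawn from the model. Condition (A1) excludes untruncated half-Cauchy scales. The general rate in Theorem 2.1 is very slow, and our constants are too large to supply a numerical threshold for $\chi$. Theorem 4.1 gives a calibration in one family, where $\mathrm{LRR}_j\approx2\log\chi$. We do not know whether Theorem 2.3(b) holds with $\alpha=1$, or whether there is a similar criterion for generalized linear mixed models.

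## Appendix A: Proofs

### A.1 The Jensen gap

Let $Z=K_0^{-1/2}Y$, so that $Z\mid M\sim N(0,M)$ with $M\succeq I$. Write $\langle\cdot\rangle$ for expectation given $Y$, and put

$$B=M^{-1},\qquad\hat B=\hat M^{-1},\qquad\bar B=\langle B\rangle,\qquad\Gamma=\bar B-\hat B,\qquad V=\operatorname{tr}\Gamma .$$

The matrices $B,\hat B,\bar B$ lie between $0$ and $I$, and $G=Z'\Gamma Z$. Let $M_*$ be a posterior draw that is independent of $M$ given $Y$. Put $A=B-M_*^{-1}$, so $\|A\|\le1$.

For any symmetric $F$ determined by $Y$, expanding the product gives

$$\langle(B-F)M(B-F)\rangle=\Gamma+(F-\hat B)\hat M(F-\hat B).$$

Take $F=\hat B$ and $F=\bar B$, and use $M\succeq I$. This yields

$$\tfrac12\langle A^2\rangle=\langle(B-\bar B)^2\rangle\preceq\langle(B-\hat B)^2\rangle\preceq\Gamma\preceq\langle(B-\bar B)M(B-\bar B)\rangle.\tag{1}$$

In particular, $G\ge0$. Since $\|B-\bar B\|\le1$, Cauchy–Schwarz also gives

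$$V\le\langle\operatorname{tr}M^2\rangle^{1/2}\langle\|A\|_F^2\rangle^{1/2}.\tag{2}$$

Finally, $Z'BZ\sim\chi_N^2$, so

$$EG=N(1-E\chi),\qquad E|\chi-1+G/N|\le(2/N)^{1/2}.\tag{3}$$

### A.2 One quadratic form controls the trace

Let $\Pi$ be the prior of $M$, let $p_M$ be the $N(0,M)$ density, and let $p=\int p_M\,\Pi(dM)$. The triple $(M,M_*,Z)$ has law

$$\frac{p_M(z)p_{M_*}(z)}{p(z)}\,\Pi(dM)\,\Pi(dM_*)\,dz.\tag{4}$$

For $L>0$, put $\ell=\log(1+2L)$. Using $M_*\succeq I$, and $\log(1+2Lx)\ge\ell x$ on $[0,1]$, we obtain

$$\int e^{-L|Az|^2}p_{M_*}(z)\,dz=\det(I+2LAM_*A)^{-1/2}\le\det(I+2LA^2)^{-1/2}\le e^{-\ell\|A\|_F^2/2}.\tag{5}$$

**Lemma A.1.** *Assume (A1). Let $\mathcal E$ be an event determined by $Y$ with $E(G;\mathcal E)\le\gamma N$, where $0<\gamma\le1$. Then $E(V;\mathcal E)\le cN\{\log(1+2/\gamma)\}^{-1/2}$.*

*Proof.* Take $L=1/\gamma$ and $f=\ell\|A\|_F^2/2-L|AZ|^2$. By (4) and (5),

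$$E\{e^f\,p(Z)/p_M(Z)\}\le1 .$$

Because $M\succeq I$, we have $p_M(z)\le(2\pi)^{-N/2}=e^{|z|^2/2}p_I(z)$. Hence

$$E\{e^{-|Z|^2/2}p_M(Z)/p(Z)\}\le E\{p_I(Z)/p(Z)\}=1 .$$

Cauchy–Schwarz gives $E\exp\{(f-|Z|^2/2)/2\}\le1$, and therefore $E(f-|Z|^2/2)_+\le2$. By (1), $\langle|AZ|^2\rangle\le2G$. Thus

$$\frac\ell2E(\|A\|_F^2;\mathcal E)\le2L\,E(G;\mathcal E)+\frac12E|Z|^2+2\le cN .$$

The lemma follows from (2), (A1) and Cauchy–Schwarz. ∎

**Lemma A.2.** *Suppose that $I\preceq M\preceq\kappa I$, and let $\theta=1/(2\kappa+1)$. If $f=f(M,M_*,z)$ satisfies $\int e^fp_{M_*}\,dz\le e^{-\kappa^3\|A\|_F^2}$ for all $M,M_*$ in this range, then $Ee^{\theta f}\le1$.*

*Proof.* Let $\varepsilon=1/(2\kappa)$. Write the eigenvalues of $M^{1/2}M_*^{-1}M^{1/2}$ as $1+x_i\in[1/\kappa,\kappa]$. Then $|\varepsilon x_i|\le1/2$ and $\sum_i x_i^2\le\kappa^2\|A\|_F^2$. We have $-\log(1+x_i)\le-x_i+\kappa x_i^2$ and $-\log(1-\varepsilon x_i)\le\varepsilon x_i+\varepsilon^2x_i^2$. Hence

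$$\log\int\Big(\frac{p_M}{p_{M_*}}\Big)^{\varepsilon}p_M\,dz=-\frac12\sum_i\{\varepsilon\log(1+x_i)+\log(1-\varepsilon x_i)\}\le\varepsilon\kappa^3\|A\|_F^2.\tag{6}$$

Let $\nu_M(dM_*)=e^{-\kappa^3\|A\|_F^2}\Pi(dM_*)/\Lambda(M)$, where $\Lambda(M)$ is the normalizing constant. Put $\Psi=\Lambda(M)p_M(Z)/p(Z)$. Then

$$\Psi^{-1}=\int e^{\kappa^3\|A\|_F^2}\,\frac{p_{M_*}(Z)}{p_M(Z)}\,\nu_M(dM_*).$$

Jensen's inequality for $x\mapsto x^{-\varepsilon}$, followed by (6), gives $E\Psi^\varepsilon\le1$. By (4) and the hypothesis on $f$, $E(e^f/\Psi)\le1$. Since $\theta=\varepsilon(1-\theta)$, we can write $e^{\theta f}=(e^f/\Psi)^\theta(\Psi^\varepsilon)^{1-\theta}$. Hölder's inequality completes the proof. ∎

**Proof of Theorem 2.3(a).** Choose $L$ with $\ell=2(\kappa^3+1)$, and set

$$f_1=\|A\|_F^2-L|AZ|^2,\qquad f_2=\frac{|AZ|^2}{4\kappa}-(\kappa^3+1)\|A\|_F^2 .$$

Lemma A.2 applies to $f_1$ by (5). It applies to $f_2$ because $\|AM_*A\|\le\kappa$, so that

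$$\log\int e^{|Az|^2/(4\kappa)}p_{M_*}\,dz=-\frac12\log\det\Big(I-\frac{AM_*A}{2\kappa}\Big)\le\frac12\|A\|_F^2 .$$

By conditional Jensen, $Ee^{\theta\langle f_i\rangle}\le1$ for $i=1,2$. Consequently

$$E\langle f_i\rangle\le0,\qquad P(\langle f_i\rangle>t/\theta)\le e^{-t},\qquad E\langle f_i\rangle_+\le1/\theta.\tag{7}$$

By (1), $\tfrac12\langle A^2\rangle\preceq\Gamma\preceq\tfrac\kappa2\langle A^2\rangle$. So $G$ is comparable to $\langle|AZ|^2\rangle$, and $V$ is comparable to $\langle\|A\|_F^2\rangle$. The identity $A=M^{-1}(M_*-M)M_*^{-1}$ gives $2\kappa^{-4}W\le\langle\|A\|_F^2\rangle\le2W$. Substituting these comparisons in (7) proves the claims. ∎

### A.3 Removing a fold

Let $I_j$ consist of the columns of the identity indexed by $s_j$. Put

$$U_j=K_0^{-1/2}I_jD_j^{-1/2},\qquad z_j=U_j'Z,\qquad R=\sum_jU_jU_j' .$$

The columns of $U_j$ are orthonormal, and $R$ has the eigenvalues described in (A3). Changing $Y_{s_j}$ moves $Z$ along the range of $U_j$, so $Y_{-s_j}$ and $(I-U_jU_j')Z$ determine each other. Also, $z_j-D_j^{1/2}Y_{s_j}$ is a function of $Y_{-s_j}$.

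Given $M$ and $Y_{-s_j}$, the vector $z_j$ is normal. Its precision and its residual from the conditional mean are

$$\tau_j=U_j'BU_j\preceq I,\qquad\rho_j=\tau_j^{-1}U_j'BZ .$$

Define $\hat\tau_j$ and $\hat\rho_j$ in the same way from $\hat B$. Let $\langle\cdot\rangle_j$ average $M$ over its posterior given $Y_{-s_j}$, with all of $Y$ held fixed. The MCV residual and covariance of $z_j$ are

$$e_j=\langle\rho_j\rangle_j,\qquad w_j=\langle\tau_j^{-1}\rangle_j+\langle(\rho_j-e_j)(\rho_j-e_j)'\rangle_j\succeq I .$$

In this notation, $\delta_j=|\hat\rho_j-e_j|+\|\hat\tau_j-w_j^{-1}\|$. Define

$$q_j=|U_j'(B-\hat B)Z|^2+\|\tau_j-\hat\tau_j\|^2,\qquad a_j=|\rho_j|^2+\|\tau_j^{-1}\| .$$

Since $R\preceq\lambda I$ and $\|\tau_j-\hat\tau_j\|\le\|U_j'(B-\hat B)\|_F$, (1) gives

$$\sum_j\langle q_j\rangle\le\lambda(G+V).\tag{8}$$

We also need moments of $a_j$. The conditional mean $\mu_j=z_j-\rho_j$ depends only on $(M,Y_{-s_j})$, and $a_j\le2|z_j|^2+2|\mu_j|^2+\|\tau_j^{-1}\|$. Under $E\langle\cdot\rangle_j$, the vector $Y$ and the pair $(M,Y_{-s_j})$ each have their law under the model. Under the model, $z_j$ and $\mu_j$ are centered normal given $M$. Their covariances, and also $\tau_j^{-1}$, are bounded by $U_j'MU_j$. Therefore

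$$\sum_jE\langle a_j^2\rangle_j\le c\sum_jE\operatorname{tr}(U_j'M^2U_j)\le cN.\tag{9}$$

If $M\preceq\kappa I$, the same observations and Cauchy–Schwarz give

$$E\langle e^{a_j/c}\rangle_j\le c.\tag{10}$$

**Lemma A.3.** *For $T\ge2$, let $r_j=\langle a_j1_{\{a_j>T\}}\rangle_j$. Then*

$$\mathcal D\le\frac{ce^T}{N}\sum_j\langle q_j\rangle+\frac cJ\sum_jr_j .$$

*Proof.* Put $y_j=\langle q_j1_{\{a_j\le T\}}\rangle_j$. We first show that

$$\min(1,\delta_j^2)\le c(T^4y_j+r_j).\tag{11}$$

We may assume $T^4y_j\le1/8$ and $r_j\le1$, since otherwise (11) is trivial. The set $\{a_j\le T\}$ then has probability at least $1/2$ under $\langle\cdot\rangle_j$. It therefore contains a value $M^\circ$ at which $q_j\le2y_j\le1/(4T^4)$. At $M^\circ$ we have $\tau_j\succeq I/T$, and so $\|\hat\tau_j^{-1}\|\le2T$.

The identity

$$\rho_j-\hat\rho_j=\hat\tau_j^{-1}\{U_j'(B-\hat B)Z-(\tau_j-\hat\tau_j)\rho_j\}$$

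shows that $|\rho_j-\hat\rho_j|^2\le6T^3q_j$ throughout $\{a_j\le T\}$. Evaluating at $M^\circ$ gives $|\hat\rho_j|^2\le4T$. On the same set, $\|\tau_j^{-1}-\hat\tau_j^{-1}\|\le2T^2q_j^{1/2}$. On its complement, $|\rho_j-\hat\rho_j|^2\le10a_j$ and $\|\tau_j^{-1}-\hat\tau_j^{-1}\|\le3a_j$. Hence

$$d_j:=\langle|\rho_j-\hat\rho_j|^2\rangle_j\le6T^3y_j+10r_j\le11,\qquad\langle\|\tau_j^{-1}-\hat\tau_j^{-1}\|\rangle_j\le2T^2y_j^{1/2}+3r_j .$$

Since $\hat\tau_j$ and $w_j^{-1}$ have norm at most one,

$$\delta_j\le|\hat\rho_j-e_j|+\|w_j-\hat\tau_j^{-1}\|\le d_j^{1/2}+d_j+2T^2y_j^{1/2}+3r_j .$$

This proves (11).

Next, the density of the training posterior with respect to the full posterior is

$$\frac{p(z_j\mid Y_{-s_j})}{p(z_j\mid Y_{-s_j},M)}\le(\det\tau_j)^{-1/2}e^{|\rho_j|^2/2}.$$

The inequality holds because the numerator is a mixture of normal densities, each bounded by $(2\pi)^{-n_j/2}$. Thus $y_j\le T^{n/2}e^{T/2}\langle q_j\rangle$. Sum (11) over $j$ and use $N\le nJ$. ∎

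### A.4 Sufficiency

**Proof of Theorem 2.1(a).** Let $\mathcal E=\{\chi\ge1-\eta\}$. By (3), $E(G;\mathcal E)\le\gamma N$. Put $\ell=\log(1+2/\gamma)$ and note that $\gamma\le c\ell^{-1/2}$. Lemmas A.1 and A.3, with (8) and (9), give

$$E(\mathcal D;\mathcal E)\le ce^T\ell^{-1/2}+c/T .$$

Take $T=\max(2,\tfrac14\log\ell)$. ∎

**Proof of Theorem 2.3(b).** By (7), $E(V;\mathcal E)\le c(\gamma N+1)\le c\gamma N$. By (10), $Er_j\le ce^{-T/c}$. Lemma A.3 now gives

$$E(\mathcal D;\mathcal E)\le ce^T\gamma+ce^{-T/c}.$$

The choice $T=\max\{2,\tfrac12\log(1/\gamma)\}$ yields $c\gamma^\alpha$. On the whole sample space we have $EV\le cEG$, so the same argument gives $E\mathcal D\le c(1-E\chi)^\alpha$. If $E\chi=1$, this follows by letting $T\to\infty$.

To remove the truncation, use $\delta_j\le1+|e_j|+|\hat\rho_j|$ and $|\hat\rho_j|\le\kappa(q_j^{1/2}+|U_j'BZ|)$. Then

$$\delta_j^2\le\min(1,\delta_j^2)+cq_j+c\,(1+|e_j|^2+|U_j'BZ|^2)1_{\{\delta_j>1\}} .$$

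Both $e_j$ and $U_j'BZ$ have bounded fourth moments. By (8) and Cauchy–Schwarz, the expected average over $j$ is at most $c(1-E\chi)+c(E\mathcal D)^{1/2}$. Halving $\alpha$ finishes the proof. ∎

**Proof of Remark 4.** The alternative plug-in is $\hat K-\operatorname{Var}(\phi\mid Y)I\succeq K_0$. The matrix $\tilde B$ that replaces $\hat B$ satisfies $0\prec\tilde B\preceq I$ and $\|\tilde B-\hat B\|\le\operatorname{Var}(\phi\mid Y)/\phi_0^2$. Lemma A.3 applies to any such matrix determined by $Y$. The right side of (8) becomes $c\{G+V+\|\tilde B-\hat B\|^2(|Z|^2+N)\}$. Fatou's lemma gives $E\chi\to1$, so this is $o_P(N)$ by (3) and Lemma A.1. Let $N\to\infty$ and then $T\to\infty$. ∎

**Proof of Corollary 2.2.** Theorem 2.1(a) and $\mathcal D\le1$ give $E\mathcal D\to0$. Let $u_j$ be a unit leading eigenvector of $D_j^{-1/2}$. The ratio $|D_j^{-1/2}\hat\rho_j|/|D_j^{-1/2}e_j|=\exp(\mathrm{LRR}_j/2)$ differs from one by at most $\delta_j/|u_j'e_j|$. Given $(M,Y_{-s_j})$, the variable $u_j'e_j$ is normal with variance at least one. So for $x,t>0$, the ratio differs from one by more than $x$ with probability at most $t+P(\delta_j>xt)$. Average over $j$, let $N\to\infty$, and then let $t\to0$. ∎

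### A.5 Necessity

**Proof of Theorem 2.1(b) and (c).** The lower bound in (b) follows from (3). Let $Q$ project onto the eigenspaces of $R$ with eigenvalues at least $1/\lambda$. Let $R^+$ equal $R^{-1}$ on the range of $Q$ and zero on its orthogonal complement. Put $h_j=U_j'R^+Z$. Since $R^+R=Q$,

$$N\chi=\sum_jh_j'\hat\tau_j\hat\rho_j+Z'(I-Q)\hat BZ .$$

We have $E|(I-Q)Z|^2\le(k\kappa N)^{1/2}$ and $E|Z|^2\le\kappa^{1/2}N$. The last term therefore has expected absolute value at most $cN(k/N)^{1/4}$.

Now compare the sum with its MCV counterpart. The vector $h_j-U_j'R^+U_jz_j$ is a function of $Y_{-s_j}$. Given $Y_{-s_j}$, the residual $e_j$ is $z_j$ minus its mean and has covariance $w_j$. Hence

$$\sum_jE(h_j'w_j^{-1}e_j)=\sum_j\operatorname{tr}(U_j'R^+U_j)=\operatorname{tr}Q\ge N-k .$$

The difference $\zeta_j=\hat\tau_j\hat\rho_j-w_j^{-1}e_j$ satisfies both

$$|\zeta_j|\le\delta_j(1+|e_j|)\qquad\text{and}\qquad|\zeta_j|\le|U_j'\hat BZ|+|e_j| .$$

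By (9) and Jensen's inequality, $\sum_jE|e_j|^4\le cN$. The second bound then gives $\sum_jE|\zeta_j|^2\le cN$. Since $h_j$ is centered normal given $M$, we also have $\sum_jE|h_j|^4\le cE\|R^+MR^+\|_F^2\le cN$. Apply Hölder's inequality separately on $\{\delta_j\le1\}$, using the first bound, and on $\{\delta_j>1\}$. This gives

$$\sum_jE|h_j'\zeta_j|\le cN\{(E\mathcal D)^{1/2}+(E\mathcal D)^{1/4}\},$$

which proves (b).

For (c), sufficiency follows from (a) and $\mathcal D\le1$. Necessity follows from (b), because (3) implies $E|\chi-1|\le1-E\chi+(2/N)^{1/2}$. ∎

### A.6 The two families of priors

**Proof of Theorem 4.1.** The law of $Z$ is spherical, so reflection in the range of $U_j$ gives $e_j=z_j$. Put $u=Z/|Z|$. The matrix $\hat M$ commutes with every orthogonal map that fixes $u$. Hence

$$\hat M=b_0(I-uu')+b_1uu',\qquad b_0,b_1\ge1 .$$

Let $t_j=|U_j'u|^2$. Then $\hat BZ=Z/b_1$, and $z_j$ is an eigenvector of $\hat\tau_j$ with eigenvalue $(1-t_j)/b_0+t_j/b_1$. Therefore $\hat\rho_j=\omega_je_j$, where

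$$\omega_j=\frac{b_0}{(1-t_j)b_1+t_jb_0}.$$

Since $u$ is uniform on the sphere, $Et_j^2\le3n^2/N^2$. So $\max_jt_j\to0$ in probability.

Put $\bar m=|Z|^2/N$. Then $E(\bar m-m)^2\le2\kappa/N$, with $m\ge1$ and $m=O_P(1)$. The variable $b_1\bar m=\langle Z'MZ\rangle/N$ has mean at most $\kappa$, so $b_1=O_P(1)$. The trace identity $(N-1)b_0+b_1=N\langle m\rangle$ now gives $b_0=\bar m+o_P(1)$. As $\chi=\bar m/b_1$, the first claim follows.

Given $M$, the variable $Z'MZ/N$ has mean $m^2+v$ and variance $2\operatorname{tr}M^4/N^2$. Under the fourth moment condition,

$$b_1\bar m=\langle m^2+v\rangle+o_P(1)=\bar m^2+\langle v\rangle+o_P(1).$$

Substitute this in $\chi=\bar m^2/(b_1\bar m)$. ∎

**Proof of Corollary 4.2.** Condition (A1) holds because $E\|M-I\|_F^2\le E\sigma_1^4\,\|X'X\|_F^2=O(N)$. Condition (A3) holds with $\lambda=1$ and $k=0$.

Both $M$ and $\hat M$ act as the identity on the orthogonal complement of the range of $X$. Hence $E\chi\ge1-P/N$. If $P/N\to0$, then $\chi\to1$ by (3), and so $\mathcal D\to0$.

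Conversely, suppose that $\mathcal D\to0$. Theorem 2.1(b) and Lemma A.1 give $EV=o(N)$. Writing $x_i$ for the columns of $X$, we obtain from (1)

$$\sum_{i=1}^PE\operatorname{Var}(x_i'Bx_i\mid Y)\le\|X\|^2E\|B-\hat B\|_F^2=o(N).$$

It suffices to bound each term below by a positive constant.

Condition further on all variances except $\sigma_i^2$, which can only decrease the term. Put $M_i=M-\sigma_i^2x_ix_i'$ and $g=1/(x_i'M_i^{-1}x_i)$. By the Sherman–Morrison formula, $x_i'Bx_i=1/(g+\sigma_i^2)$, and the statistic $\xi=g\,x_i'M_i^{-1}Y\sim N(0,g+\sigma_i^2)$ is sufficient for $\sigma_i^2$.

We have $1\le g\le x_i'M_ix_i$, and the upper bound has mean at most $1+\|X\|^2E\sigma_1^2$. So $g$ lies in a fixed interval $[1,g_0]$ with probability at least $1/2$. Choose two disjoint compact intervals with positive prior mass for $\sigma_i^2$. Uniformly in $g\in[1,g_0]$, the values of $1/(g+\sigma_i^2)$ on these intervals are separated. On both intervals, the density of $\xi$ is uniformly bounded below on $[-1,1]$. The Bayes risk for estimating $1/(g+\sigma_i^2)$ is therefore bounded away from zero. Hence $P=o(N)$. ∎
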